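# Which Optimal Solution Does Exp3 Select? Phase Transitions in Stochastic Discrete Optimization with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limit law of the probability distribution returned by the Exp3 algorithm when a stochastic discrete optimization problem has several optimal solutions. The result covers any number of tied solutions and every exploration parameter $\gamma$ with $\gamma\to0$ and $\gamma T\to\infty$, where $T$ is the sample size. There are two phase transitions, at $\gamma\asymp T^{-1/2}$ and at $\gamma\asymp T^{-1/3}$. Below the first, the output is uniform over the optimal solutions. Between the two, it is a random vector with an explicit density that depends only on the second moments of the rewards. At the second, it is supported on a random subset of the optimal solutions, described by a sticky Brownian motion. Above the second, it concentrates on one random solution. We then show that between the transitions the sample allocation is asymptotically deterministic, so that unmodified Exp3 is stable with regret arbitrarily close to order $\sqrt T$. Finally, when $\gamma$ is annealed within one run, we show that the distribution converges if and only if $\sum_n\gamma_n^2<\infty$.

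**Index Terms**

Stochastic optimization, multi-armed bandit, Exp3, Wright–Fisher diffusion, sticky Brownian motion

## I. INTRODUCTION

Consider maximizing $E_\omega[F(s,\omega)]$ over $S=\{1,\dots,K\}$, where $F(s,\omega)\in[0,1]$ and independent samples of $\omega$ can be generated. Let $F^*$ be the optimal value and $S^*=\{1,\dots,k\}$ the set of optimal solutions. We assume that $k\ge2$ and $F^*>0$, and we write
$$m_i=E_\omega[F(i,\omega)^2]>0,\qquad i\in S^*.$$

Chang *et al.* [4] proposed solving such problems by running the Exp3 algorithm of Auer *et al.* [1] for $T$ iterations and returning its final sampling distribution $P(T)$. The second part of their Theorem 2.1 asserts that if $\gamma(T)\to0$ and $\gamma(T)T\to\infty$, then $P(T)$ converges to some distribution $p^*$ on $S^*$. The theorem does not identify $p^*$. We ask how Exp3 divides its probability among equally good solutions.

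In general there is no fixed $p^*$. The proof in [4] deduces the Cauchy property from $p_s(T)/p_s(T+1)\to1$, and this step is not valid. The output does concentrate on $S^*$, and we show that it has a limit *in distribution*, which takes five forms.

| Tuning | Limit of $P(T)$ |
|---|---|
| $\gamma\ll T^{-1/2}$ | the uniform vector on $S^*$ |
| $\gamma\sim cT^{-1/2}$ | a diffusion of Wright–Fisher type at a finite time |
| $T^{-1/2}\ll\gamma\ll T^{-1/3}$ | a random vector with density proportional to $(\sum_i q_i/m_i)^{1-k}$ |
| $\gamma\sim cT^{-1/3}$ | the same kind of vector on a random subset of $S^*$ |
| $\gamma\gg T^{-1/3}$ | a point mass at a random optimal solution |

Thus more exploration makes the output *more* concentrated within $S^*$. With two optimal solutions, the last regime selects solution $i$ with probability proportional to $\sqrt{m_i}$, which favors the noisier one. To our knowledge, this classification and the transition at $T^{-1/3}$ are new.

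The classification also bears on inference from adaptively collected data. Halder *et al.* [8] showed that Exp3 with regret $O(\sqrt T)$ has an unstable sample allocation, and they restored stability by adding a regularizer. We show that the original algorithm is stable when $T^{-1/2}\ll\gamma\ll T^{-1/3}$ and becomes unstable again for larger $\gamma$.

Section II describes the algorithm and gives the basic estimates. Section III proves the limit theorem. Section IV treats the sample allocation and the annealed algorithm, and Section V concludes.

## II. THE EXP3 ALGORITHM WITH TIED SOLUTIONS

To separate the causes of the two transitions, we allow the learning rate $\eta$ to differ from the exploration floor $\epsilon$, as in Figure 1. The algorithm of [1], [4] is the case $\eta=\epsilon=\gamma/K$, with iterations numbered from one.

> **Input:** $T$ and $0<\eta\le\epsilon<1/K$.
>
> **Initialization:** $X_s(0)=0$, $s\in S$.
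>
> **For each** $n=0,1,\dots,T$:
> - Set $p_s(n)=(1-K\epsilon)e^{X_s(n)}/\sum_{r\in S}e^{X_r(n)}+\epsilon$, $s\in S$.
> - Draw $I_n\sim P(n)=\langle p_1(n),\dots,p_K(n)\rangle$ and an independent sample $\omega_n$.
> - Set $\xi_s(n)=\eta F(s,\omega_n)1\{I_n=s\}/p_s(n)$ and $X_s(n+1)=X_s(n)+\xi_s(n)$.
>
> **Output:** $P(T)$.

Fig. 1. Exp3 with learning rate $\eta$ and exploration floor $\epsilon$

The problem is fixed, and the parameters depend on $T$ so that
$$\eta\le\epsilon,\qquad \epsilon\to0,\qquad \eta T\to\infty. \tag{1}$$
The regimes are determined by
$$\tau_T=\eta^2T,\qquad \theta_T=\epsilon\eta^2T.$$
We take $T$ large. Constants $C$ and $O(\cdot)$ depend only on the problem and on any test function involved. We write $E_n$ for expectation given the history before draw $n$, $\Delta$ for the increment from $n$ to $n+1$, and $e_j$ for the $j$th unit vector.

For $i\in S^*$, define the relative weight $q_i$ and the *lag* $G_i$ by
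$$\Lambda=\ln\sum_{j\in S^*}e^{X_j},\qquad q_i=e^{X_i-\Lambda},\qquad G_i=\Lambda-X_i\ge0.$$
With $\nu=\sum_{j\notin S^*}e^{X_j-\Lambda}$, we have $p_i=\kappa q_i+\epsilon$, where $\kappa=(1-K\epsilon)/(1+\nu)$. At most one $\xi_s$ is nonzero, all lie in $[0,1]$, and for $i\in S^*$,
$$E_n\xi_i=\eta F^*,\qquad E_n\xi_i^2=\eta^2m_i/p_i,\qquad E_n\xi_i^3\le\eta^3/p_i^2. \tag{2}$$

We first show that the suboptimal solutions are eliminated before the optimal ones separate.

*Lemma 2.1:* There are a constant $\delta>0$ and a random variable $M$, bounded in probability uniformly in $T$, such that $\nu(n)\le Ke^{M-\delta\eta n/2}$ for all $n$. Moreover, if $\eta^2N\to0$, then
$$\max_{n\le N}\max_{i,j\in S^*}|X_i(n)-X_j(n)|\to0\quad\text{in probability}.$$

*Proof:* The first claim is trivial if $S=S^*$. Otherwise, let $\delta$ be the smallest suboptimality gap and $\lambda=\delta/8$. Since $e^y\le1+y+y^2$ for $|y|\le1$ and $\eta\le p_s$, for $j\notin S^*$ we have
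$$E_ne^{\lambda(\xi_j-\xi_1)}\le1-\lambda\eta\delta+2\lambda^2\eta\le e^{-\lambda\eta\delta/2}.$$
Hence $\exp\{\lambda(X_j(n)-X_1(n)+\delta\eta n/2)\}$ is a nonnegative supermartingale. Let
$$M=\max_{j\notin S^*}\sup_n\,\big(X_j(n)-X_1(n)+\delta\eta n/2\big).$$
The maximal inequality gives $\Pr(M\ge x)\le Ke^{-\lambda x}$, which proves the first claim.

For the second, stop when $\nu>Ke^x$ or two optimal scores differ by more than one. Until then, the probabilities $p_i$, $i\in S^*$, are bounded below in terms of $x$. By (2), each stopped difference $X_i-X_j$ is a martingale whose variance at time $N$ tends to zero. Apply Doob's inequality and then let $x\to\infty$. ■

When $\tau_T$ is bounded away from zero, we make the following reduction. Let $n_0=\lceil\eta^{-3/2}\rceil$. If two optimal scores differ by more than one at time $n_0$, reset the optimal scores to a common value. If $\nu(n)>\epsilon$ at any $n\ge n_0$, set the suboptimal scores to $-\infty$. By Lemma 2.1, the probability that either change is ever made tends to zero.

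We work with this modified run and restart the clock at $n_0$, which is harmless because $\eta^2n_0\to0$. Then
$$\kappa=1-O(\epsilon)\in[\tfrac12,1],\qquad P(n)=q(n)+O(\epsilon),\qquad G_i(0)\le1+\ln k, \tag{3}$$
where $q$ is extended by zero outside $S^*$. Also, $q(0)$ tends in probability to $\bar e=(1/k,\dots,1/k)$.

Let $\rho_i=\epsilon/p_i$ be the fraction of $p_i$ that comes from forced exploration. Since $1-\rho_i=\kappa q_i/p_i$,
$$q_i/p_i\le2,\qquad 1-\rho_i\le q_i/\epsilon,\qquad \eta q_i/p_i^2\le2\rho_i(1-\rho_i). \tag{4}$$
Unless otherwise indicated, sums over solutions now run over $S^*$. For smooth $f$, define
$$L_jf(q)=\frac{m_j}{2}\Big[(1-2q_j)(e_j-q)^\top\nabla f(q)+q_j(e_j-q)^\top\nabla^2f(q)(e_j-q)\Big].$$

*Lemma 2.2:* Let $\chi=\epsilon+\sum_j\rho_j(1-\rho_j)$. Then $|\Delta G_i|\le1$, $|\Delta q|=O(\eta)$, and $E_n\Delta G_i=\eta^2b$, where $b=b(n)$ does not depend on $i$. Furthermore,
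$$C^{-1}\sum_j(1-\rho_j)(1-q_j)\le b\le C,\qquad b=\tfrac12\sum_jm_j(1-\rho_j)(1-q_j)+O(\chi), \tag{5}$$
$$E_n[\Delta G_i\Delta G_j]=1\{i=j\}\,m_i\rho_i\,\eta^2/\epsilon+O(\eta^2), \tag{6}$$
$$E_n\Delta f(q)=\eta^2\Big[\sum_j(1-\rho_j)L_jf(q)+O(\chi)\Big]. \tag{7}$$

*Proof:* We have $\Delta\Lambda=\sum_j\psi_j(\xi_j)$, where $\psi_j(z)=\ln(1+q_j(e^z-1))$. On $[0,1]$,
$$0\le\psi_j(z)\le\min(z,2q_jz),\qquad \psi_j'(0)=q_j,\qquad \psi_j''(0)=q_j(1-q_j),\qquad |\psi_j'''|\le\psi_j''.$$
Thus $\psi_j(z)-q_jz$ is within a factor $e$ of $\frac12q_j(1-q_j)z^2$ and differs from it by $O(q_jz^3)$. By (2),
$$E_n\Delta G_i=\sum_jE_n[\psi_j(\xi_j)-q_j\xi_j],$$
so (3) and (4) give (5). Since $\Delta G_i=\Delta\Lambda-\xi_i$ and $0\le\Delta\Lambda\le\min(1,4\eta)$, we obtain $|\Delta G_i|\le1$ and (6).

Finally, $\Delta q=\sum_j(e_j-q)d_j(\xi_j)$, where
$$d_j(z)=1-e^{-\psi_j(z)}=q_jz+\tfrac12q_j(1-2q_j)z^2+O(q_jz^3)$$
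and $d_j(\xi_j)\le4\eta$. Expand $f$ to second order and use (2)–(4). The term of order $\eta$ vanishes because $\sum_jq_j(e_j-q)=0$, and the remaining terms give (7). ■

The next lemma is the key estimate. It shows that at any fixed time, however late, a lag is unlikely to be both much larger than $\ln(1/\epsilon)$ and much smaller than $1/\epsilon$. This is what allows us to treat the final iterate as well as time averages.

*Lemma 2.3:* For all $i\in S^*$, $N\ge0$, and $2\le H_1\le H_2$,
$$\Pr\big(H_1\le G_i(N)\le H_2\big)\le C\Big(\epsilon H_2+\frac{\ln(1/\epsilon)}{H_1}\Big).$$

*Proof:* Let $h(s,g)=\operatorname{erf}(g/\sqrt{2s})$. Then $\partial_sh=\frac12\partial_g^2h$ and $|\partial_g^lh|\le C_ls^{-l/2}$. Put $v=m_i\eta^2/\epsilon\le1$ and $s_r=H_1^2/4+vr\ge1$, and define
$$U(r,g)=h(s_r,g)-h(H_2^2+vr,g).$$
This function is nonnegative for $g\ge0$ and satisfies $\partial_rU=\frac v2\partial_g^2U$. Also, $U(0,g)\ge h(1,2)-h(1,1)>0$ on $[H_1,H_2]$.

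Write $B_r=\min(s_r^{-1/2},H_2^2s_r^{-3/2})$. The bounds on $h$, the mean value theorem, and $\partial_g^2U(r,0)=0$ give
$$|\partial_gU|+|\partial_g^2U|\le CB_r,\quad |\partial_g^3U|\le Cs_r^{-3/2},\quad |\partial_g^2U|\le Cgs_r^{-3/2},\quad |\partial_r^2U|\le Cv^2s_r^{-2}.$$
By Lemma 2.2, $E_n|\Delta G_i|^3\le Cv$. Taylor expansion at $(r,G_i(n))$ therefore yields
$$E_nU(r,G_i(n+1))-U(r+1,G_i(n))=\eta^2b\,\partial_gU+\tfrac12\big(O(\eta^2)-v(1-\rho_i)\big)\partial_g^2U+O(vs_r^{-3/2}).$$
By (4), $(1-\rho_i)G_i\le G_i\min(1,e^{-G_i}/\epsilon)\le\ln(1/\epsilon)$. The right side is thus at most
$$Cv\big(\epsilon B_r+\ln(1/\epsilon)s_r^{-3/2}\big).$$
Take $r=N-n-1$, take expectations, and sum over $n<N$. Comparison with integrals gives $\sum_{r\ge0}vB_r\le CH_2$ and $\sum_{r\ge0}vs_r^{-3/2}\le C/H_1$. By (3), $U(N,G_i(0))\le C/H_1$. Hence $EU(0,G_i(N))$ satisfies the stated bound, and the lemma follows. ■

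## III. LIMIT DISTRIBUTION OF THE OUTPUT

### A. Background

We introduce three limit processes. The first describes the competition within a nonempty set $A\subseteq S^*$.

Let $\mathcal P_A$ be the simplex of probability vectors supported in $A$, and let $L_A=\sum_{j\in A}L_j$. Define a probability law $\pi_A$ on $\mathcal P_A$ and a constant $c(A)$ by
$$\pi_A(dq)\propto\Big(\sum_{i\in A}\frac{q_i}{m_i}\Big)^{1-|A|}dq,\qquad c(A)=\frac{|A|-1}{2E\big[(\sum_{i\in A}m_iu_i)^{-1}\big]}, \tag{8}$$
where $u$ is uniform on $\mathcal P_A$. For a singleton, $\pi_A$ is a point mass and $c(A)=0$.

*Lemma 3.1:* The martingale problem for $L_A$ on $\mathcal P_A$ has a unique solution $Q^A$ from each starting point. The law of $Q^A(t)$ is within $Ce^{-t/C}$ of $\pi_A$ in total variation, uniformly in the starting point. Moreover,
$$\int\tfrac12\sum_{j\in A}m_j(1-q_j)\,\pi_A(dq)=c(A). \tag{9}$$

*Proof:* Assume $|A|\ge2$, and let all indices range over $A$. In the interior, write $q_i=e^{x_i}/\sum_je^{x_j}$. Differentiation shows that $L_j=(m_j/2q_j)\,\partial_{x_j}^2$.

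The map $u_i=(q_i/m_i)/\sum_j(q_j/m_j)$ is a diffeomorphism of $\mathcal P_A$ that acts on $x$ by translation. It satisfies $m_j/q_j=\phi/u_j$, where
$$\phi=\sum_im_iu_i=\Big(\sum_iq_i/m_i\Big)^{-1}.$$
In the coordinates $u$, therefore,
$$L_A=\phi\cdot\Big[\tfrac12\sum_{i,j}u_i(1\{i=j\}-u_j)\partial_i\partial_j+\tfrac12\sum_i(1-|A|u_i)\partial_i\Big].$$
The bracket is the Wright–Fisher generator with all mutation parameters equal to one. Its martingale problem is well posed [7, Section 8.2]. Its stationary law is uniform, and its transition laws are mixtures of Dirichlet laws [6], so it spends no time on the boundary.

Multiplication by the positive continuous function $\phi$ is a time change [7, Section 6.1]. Hence $Q^A$ is a uniquely determined Feller process that spends no time on the boundary, with stationary law proportional to $\phi^{-1}du$. Since $du\propto\phi^{|A|}dq$, this law is $\pi_A$.

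Fix an open ball $B$ with closure in the interior. There $L_A$ is smooth and elliptic, so the process killed on leaving a smooth, relatively compact interior domain has a positive continuous transition density. Consequently $\Pr_q(Q^A(1)\in B)>0$ for every $q\in\mathcal P_A$. This probability is lower semicontinuous in $q$, and so it is bounded below. From any point of $B$, the law at time one dominates a fixed multiple of Lebesgue measure on $B$. Doeblin's condition thus holds at time two, which gives the exponential bound.

Finally, $\ln\phi=\ln\sum_ie^{x_i}-\ln\sum_ie^{x_i}/m_i$, so
$$L_A\ln\phi=\tfrac12\sum_jm_j(1-q_j)-\tfrac12(|A|-1)\phi.$$
Integrating against $\pi_A$ gives (9). ■

The second process describes lags of order $1/\epsilon$. Its state space is $\mathcal Z=\{z\in[0,\infty)^k:\min_iz_i=0\}$. Let $A(z)=\{i:z_i=0\}$. For smooth bounded $f$ with bounded derivatives, put
$$\mathcal G_Af=c(A)\sum_{i\in S^*}\partial_if+\tfrac12\sum_{i\in S^*\setminus A}m_i\partial_i^2f,\qquad \mathcal Gf(z)=\mathcal G_{A(z)}f(z).$$
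This generates a sticky Brownian motion: a coordinate diffuses only while it is positive, and the common drift depends on which coordinates are zero. Existence of a solution started at zero will follow from the proof of Theorem 3.1.

*Lemma 3.2:* For each initial law, the martingale problem for $\mathcal G$ has at most one continuous $\mathcal Z$-valued solution $Z$ in law. If $Z(0)=0$, then $\Pr(A(Z(t))=A)>0$ for every $t>0$ and every nonempty $A\subseteq S^*$.

*Proof:* Let $\Gamma_t$ be the semigroup of $k$ independent Brownian motions with variance rates $m_i$, each absorbed at zero. By the reflection formula, for bounded $f$ and $t>0$, the function $\Gamma_tf$ is smooth up to the boundary with bounded derivatives, and
$$|\partial_i\Gamma_tf|\le C\|f\|_\infty t^{-1/2},\qquad \partial_i^2\Gamma_tf=0\ \text{ on }\{z_i=0\}.$$
It follows that $(\partial_s+\mathcal G)\Gamma_{t-s}f(z)=c(A(z))\sum_i\partial_i\Gamma_{t-s}f(z)$. Apply the martingale property to $\Gamma_{t-s}f(Z(s))$ and let $s\uparrow t$. For bounded continuous $f$, and hence for bounded measurable $f$,
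$$Ef(Z(t))=E\Gamma_tf(Z(0))+\int_0^tE\Big[c(A(Z(s)))\sum_i\partial_i\Gamma_{t-s}f(Z(s))\Big]ds. \tag{10}$$
For two solutions with the same initial law, let $d(t)$ be the total variation distance between their laws at time $t$. By (10),
$$d(t)\le C\int_0^t(t-s)^{-1/2}d(s)\,ds,$$
and iteration gives $d\equiv0$. Uniqueness of the one-dimensional laws for all initial laws implies uniqueness in law and the Markov property [7, Theorem 4.4.2].

For positivity, start at $z$ with $A(z)=A$ and $|A|\ge2$, and let $t\downarrow0$. For $i\in A$, apply (10) to $f=1\{z_i>0\}$, for which $\Gamma_tf=\operatorname{erf}(z_i/\sqrt{2m_it})$. This gives $\Pr(Z_i(t)>0)=O(\sqrt t)$, so $\Pr(A(Z(t))=A)\to1$. The integrand is nonnegative, so the same formula now gives $\Pr(Z_i(t)>0)\ge\sqrt t/C$.

For distinct $i,j\in A$, applying (10) to $1\{z_i>0,z_j>0\}$ gives
$$\Pr(Z_i(t)>0,Z_j(t)>0)\le C\int_0^t\sqrt{s/(t-s)}\,ds=O(t).$$
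For $l\notin A$, Chebyshev's inequality gives $\Pr(Z_l(t)=0)\le m_lt/z_l^2$. Hence $A(Z(t))=A\setminus\{i\}$ with positive probability for all small $t$.

By the Markov property, every nonempty set can therefore be reached from $0$ in arbitrarily short time. Also, $\Pr(Z(t)=0)>0$ for small $t$, and hence for all $t$. Combining these two facts proves the claim. ■

The third process describes still larger lags. Let $\Pi$ be the orthogonal projection onto $\mathcal H=\{y\in\mathbb R^k:\sum_iy_i=0\}$, and let $J(y)$ be the first index at which $y$ is maximal. Define
$$a(y)=\sum_{j\ne J(y)}m_j(\Pi e_j)(\Pi e_j)^\top,$$
which is uniformly positive definite on $\mathcal H$. Bass and Pardoux [3] proved that the martingale problem for a driftless diffusion is well posed if its diffusion matrix is nonsingular and constant on each of finitely many polyhedra partitioning the space. There is thus a unique continuous martingale $Y$ in $\mathcal H$, up to law, with $Y(0)=0$ and $d\langle Y\rangle=a(Y)\,dt$. Informally, all coordinates diffuse except the leader.

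*Lemma 3.3:* The coordinates of $Y(1)$ are distinct w.p. 1, and $\alpha_i:=\Pr(J(Y(1))=i)>0$ for each $i\in S^*$.

*Proof:* Since $d\langle Y_i-Y_j\rangle\ge dt/C$ for $i\ne j$, the occupation-time formula shows that $Y$ spends no time on ties. By uniqueness, $Y(t)$ has the law of $\sqrt t\,Y(1)$, which proves the first claim. The second follows from the support theorem: a diffusion with bounded, uniformly elliptic coefficients stays, with positive probability, in any tube around a continuous path from its starting point [2, Section I.8]. ■

### B. Analysis of Exp3

Define the *active set*
$$A_n=\{i\in S^*:G_i(n)\le\epsilon^{-1/8}\}.$$
It is nonempty because $\min_iG_i\le\ln k$. Call time $n$ *separated* if $G_i(n)\ge\epsilon^{-3/4}$ for all $i\in S^*\setminus A_n$. By Lemma 2.3,
$$\sup_n\Pr(n\text{ is not separated})\to0. \tag{11}$$
After a separated time, the active solutions reach equilibrium among themselves before any other solution returns.

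*Lemma 3.4:* Fix $R\ge1$ and a continuous function $f$ on $\mathcal P_{S^*}$, and let $\ell=\lfloor R/\eta^2\rfloor$. Uniformly over $n$ and over histories for which $n$ is separated, with $A=A_n$,
$$\frac1\ell\sum_{l=n}^{n+\ell-1}E_n\big|\rho_i(l)-1\{i\notin A\}\big|=o(1),\qquad i\in S^*, \tag{12}$$
and each of
$$E_nf(q(n+\ell))-\int f\,d\pi_A,\qquad \frac1\ell\sum_{l=n}^{n+\ell-1}E_nf(q(l))-\int f\,d\pi_A,\qquad \frac1\ell\sum_{l=n}^{n+\ell-1}E_nb(l)-c(A) \tag{13}$$
is at most $C/R+o(1)$ in absolute value, where $C$ does not depend on $R$. Along any sequence of such histories with $A$ fixed and $q(n)\to q_0$, the process $q(n+\lfloor t/\eta^2\rfloor)$, $t\le R$, converges in law to $Q^A$ started at $q_0$.

*Proof:* Suppose $i\notin A$. The drift of $G_i$ is nonnegative, and by (6) its martingale part has variance at most $CR/\epsilon$ over the block. By Doob's inequality, $G_i$ stays above $\epsilon^{-3/4}/2$ except with probability $O(R\epsilon^{1/2})$. While it does, $q_i$ and $1-\rho_i$ tend to zero by (4).

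Suppose $i\in A$. Let $\zeta$ be the first time from $n$ on at which $G_i>\epsilon^{-1/4}$, capped at $n+\ell$. As $G_i$ is a nonnegative submartingale,
$$\Pr(\zeta<n+\ell)\le\epsilon^{1/4}(\epsilon^{-1/8}+CR)\to0.$$
By Lemma 2.2, $E_l\Delta(G_i^2)\ge m_i\rho_i\eta^2/\epsilon-C\eta^2$. Optional stopping gives
$$\eta^2E_n\sum_{l=n}^{\zeta-1}\rho_i(l)\le C\epsilon\big((\epsilon^{-1/4}+1)^2+R\big)\to0.$$
This proves (12).

The increments of $q$ are $O(\eta)$ and have conditional means $O(\eta^2)$. By Aldous' criterion, the rescaled processes are tight with continuous limits, and by the first paragraph these limits lie in $\mathcal P_A$. Since $\chi\le\epsilon+\sum_i|\rho_i-1\{i\notin A\}|$, equations (7) and (12) show that every limit solves the martingale problem for $L_A$. Lemma 3.1 identifies the limit.

Every sequence of separated histories has a subsequence along which $A$ is fixed and $q(n)$ converges. The exponential bound of Lemma 3.1 therefore gives the first two estimates in (13), uniformly. The third follows from the second by (5), (9), and (12). ■

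*Theorem 3.1:* Suppose that Exp3 is run with parameters satisfying (1). As $T\to\infty$, the output $P(T)$ converges in distribution as follows.

1. If $\tau_T\to0$, the limit is $\bar e$.
2. If $\tau_T\to\tau\in(0,\infty)$, the limit is $Q^{S^*}(\tau)$, where $Q^{S^*}(0)=\bar e$.
3. If $\tau_T\to\infty$ and $\theta_T\to0$, the limit has law $\pi_{S^*}$.
4. If $\theta_T\to\theta\in(0,\infty)$, the limit has law
$$\sum_{\emptyset\ne A\subseteq S^*}\Pr\big(A(Z(\theta))=A\big)\,\pi_A,$$
where $Z(0)=0$. All $2^k-1$ weights are positive.
5. If $\theta_T\to\infty$, the limit equals $e_i$ with probability $\alpha_i>0$, $i\in S^*$.

Every tuning satisfying (1) has a subsequence in one of these cases, so the list is exhaustive.

*Proof:* Case 1 follows from Lemma 2.1 with $N=T$. In the other cases we use the reduction (3), so it suffices to study $q(T)$. Time zero is separated with $A_0=S^*$, and case 2 follows from the last assertion of Lemma 3.4.

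In cases 3 and 4, apply (11) and (13) at time $T-\ell$. For continuous $f$,
$$\limsup_{T\to\infty}\Big|Ef(q(T))-\sum_A\Pr(A_{T-\ell}=A)\int f\,d\pi_A\Big|\le\frac CR. \tag{14}$$
It remains to find the limit law of $A_{T-\ell}$ for fixed $R$ and then let $R\to\infty$.

*Case 3.* By Lemma 2.2, $EG_i(n)\le C(1+\tau_T)$ for $n\le T$. For any $y>0$, Lemma 2.3 and Markov's inequality give
$$\Pr(i\notin A_n)\le\Pr\big(\epsilon^{-1/8}\le G_i(n)\le y/\epsilon\big)+\frac{C(\epsilon+\theta_T)}{y}\le Cy+o(1).$$
Thus $\Pr(A_n=S^*)\to1$ uniformly in $n\le T$, and (14) gives the result.

*Case 4.* Let $Z^T(t)=\epsilon G(\lfloor t/(\epsilon\eta^2)\rfloor)$. By Lemma 2.2, its jumps are $O(\epsilon)$, and their conditional means and covariances are $O(\epsilon\eta^2)$. Hence $Z^T$ is tight, and every limit point $Z$ is continuous, lies in $\mathcal Z$, and starts at zero. Pass to a convergent subsequence and, by Skorokhod's representation, assume that it converges locally uniformly w.p. 1.

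We first show that for deterministic times $n_T$,
$$\epsilon\eta^2n_T\to t\quad\Longrightarrow\quad\Pr\big(A_{n_T}\ne A(Z(t))\big)\to0. \tag{15}$$
If $Z_i(t)>0$, then eventually $i\notin A_{n_T}$. In the other direction, for every $y>0$, Lemma 2.3 gives
$$\limsup_T\Pr\big(Z_i(t)=0,\ i\notin A_{n_T}\big)\le\limsup_T\Pr\big(\epsilon^{-1/8}\le G_i(n_T)\le y/\epsilon\big)\le Cy.$$
This proves (15).

For a test function $f$, Taylor expansion and Lemma 2.2 give
$$E_n\Delta f(\epsilon G)=\epsilon\eta^2\Big[b\sum_i\partial_if(\epsilon G)+\tfrac12\sum_im_i\rho_i\partial_i^2f(\epsilon G)+O(\epsilon)\Big].$$
Within a block of $\ell$ steps, the mean square displacement of $\epsilon G$ is $O(\epsilon R)$. We may therefore freeze the derivatives at the start $n$ of the block. If $n$ is separated, (12) and (13) yield
$$E_nf(\epsilon G(n+\ell))-f(\epsilon G(n))=\epsilon\eta^2\ell\,\big[\mathcal G_{A_n}f(\epsilon G(n))+O(1/R)+o(1)\big].$$
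Otherwise, the same formula holds with a bounded error inside the bracket.

Fix $s<t$ and a bounded continuous functional $\Psi$ of the path up to time $s$. Sum over consecutive blocks between the rescaled times $s$ and $t$. By (11), (15), and bounded convergence,
$$\Big|E\Big[\Psi(Z)\Big(f(Z(t))-f(Z(s))-\int_s^t\mathcal Gf(Z(r))\,dr\Big)\Big]\Big|\le\frac{C\|\Psi\|_\infty}{R}.$$
Since $R$ is arbitrary, $Z$ solves the martingale problem for $\mathcal G$. By Lemma 3.2, the whole sequence $Z^T$ converges. The result follows from (14) and from (15) with $n_T=T-\ell$.

*Case 5.* Let $D=\eta\sqrt{T/\epsilon}=\sqrt{\theta_T}/\epsilon$ and $Y^T(t)=\Pi X(\lfloor tT\rfloor)/D$, where $X=(X_1,\dots,X_k)$. By (2), $Y^T$ is a martingale. Its initial value and its jumps are $O(1/D)$, and its conditional covariance per step is
$$\frac1T\sum_jm_j\rho_j(\Pi e_j)(\Pi e_j)^\top. \tag{16}$$
In particular, $EG_1(T)\le\ln k+2E|\Pi X(T)|\le CD$. Lemma 2.2 then gives
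$$\frac1T\sum_{n<T}Eb(n)\le\frac{CD}{\eta^2T}=\frac{C}{\sqrt{\theta_T}}\to0.$$
The leader $J=J(X)$ has $q_J\ge1/k$, so $\rho_J\le2k\epsilon$. Every other $j$ has $q_j\le1/2$, so $1-\rho_j\le Cb$ by (5). By (16), the predictable covariation of $Y^T$ therefore differs from
$$V^T(t)=\int_0^ta(Y^T(s))\,ds$$
by a quantity that tends to zero in mean, uniformly on $[0,1]$.

The pairs $(Y^T,V^T)$ are tight, and the fourth moments of $Y^T$ are bounded by Burkholder's inequality. In any limit point $(\tilde Y,V)$, the process $\tilde Y$ is thus a continuous martingale with covariation $V$, and $dV/dt$ is uniformly positive definite on $\mathcal H$. As in Lemma 3.3, $\tilde Y$ spends no time on ties. Since $a$ is continuous away from ties, $V(t)=\int_0^ta(\tilde Y(s))\,ds$. Hence $\tilde Y$ has the law of $Y$.

Finally, $q_i(T)$ is proportional to $\exp(DY_i^T(1))$, and $D\to\infty$. By Lemma 3.3, $q(T)$ converges in distribution to $e_{J(Y(1))}$. ■

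If all $m_i$ are equal, then $\pi_A$ is the uniform law on $\mathcal P_A$, and $\alpha_i=1/k$ by symmetry. For two optimal solutions, cases 3–5 have closed forms for all second moments.

*Corollary 3.1:* Let $k=2$. Put $\bar m=(m_1-m_2)/\ln(m_1/m_2)$, with $\bar m=m_1$ if $m_1=m_2$, and
$$\beta=\frac{\bar m}{\sqrt2}\Big(\frac1{\sqrt{m_1}}+\frac1{\sqrt{m_2}}\Big),\qquad w(\theta)=e^{\beta^2\theta}\operatorname{erfc}(\beta\sqrt\theta),\qquad w(\infty)=0.$$
If $\tau_T\to\infty$ and $\theta_T\to\theta\in[0,\infty]$, then the law of $p_1(T)$ converges to the following law on $[0,1]$:
$$w(\theta)\,\frac{\bar m\,dx}{m_2x+m_1(1-x)}+(1-w(\theta))\,\frac{\sqrt{m_1}\,\delta_1+\sqrt{m_2}\,\delta_0}{\sqrt{m_1}+\sqrt{m_2}}.$$

*Proof:* Equation (8) gives the density and $c(S^*)=\bar m/2$. Let $\tilde w(t)=\Pr(Z(t)=0)$. Since $c$ vanishes on singletons, (10) becomes
$$\Pr(Z_i(t)>0)=\frac{\bar m}{\sqrt{2m_i}}\int_0^t\frac{\tilde w(s)}{\sqrt{\pi(t-s)}}\,ds.$$
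These two probabilities sum to $1-\tilde w(t)$. The Laplace transform of $\tilde w$ is therefore $1/(\lambda+\beta\sqrt\lambda)$, so $\tilde w=w$. The same display gives the ratio of the atoms, because $A(Z)=\{1\}$ exactly when $Z_2>0$.

For $\theta=\infty$, the process $Y_1-Y_2$ is an oscillating Brownian motion, with variance rate $m_2$ above zero and $m_1$ below zero. It is positive at time one with probability $\sqrt{m_1}/(\sqrt{m_1}+\sqrt{m_2})$ [11]. ■

### C. Related work

The closest limit theorems concern other algorithms. Kalvit and Zeevi [10] showed that UCB divides its samples evenly between two tied arms, whereas Thompson sampling need not. Han [9] characterized the allocation of Thompson sampling among any number of tied arms through the invariant law of a stochastic differential equation. Kuang and Wager [12] derived diffusion limits for a class of randomized experiments that does not include Exp3. For Exp3, the results of Chen and Lu [5] and Halder *et al.* [8] point to instability at the regret-optimal tuning, without identifying a limit law.

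Sticky Brownian motions in several dimensions were obtained as limits of exclusion processes by Rácz and Shkolnikov [14]. In our setting, the stickiness arises from averaging a faster Wright–Fisher motion on each face of the simplex. The uniqueness proof in Lemma 3.2 follows the perturbation method for martingale problems [16], with absorbed Brownian motion as the reference process.

## IV. SAMPLE ALLOCATION AND ANNEALING

### A. Stability of the sample allocation

Let $N_s(T)=\sum_{n<T}1\{I_n=s\}$. An algorithm is called *stable*, following Lai and Wei [13], if each $N_s(T)$ divided by a deterministic sequence tending to infinity converges to one in probability. Stability implies that the sample means are asymptotically normal. Let $\bar\pi_A$ denote the mean vector of $\pi_A$.

*Theorem 4.1:* In each case of Theorem 3.1, the vector $(N_i(T)/T)_{i\in S^*}$ converges in distribution. The respective limits are
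$$\bar e,\qquad \frac1\tau\int_0^\tau Q^{S^*}(t)\,dt,\qquad \bar\pi_{S^*},\qquad \frac1\theta\int_0^\theta\bar\pi_{A(Z(t))}\,dt,\qquad \int_0^1e_{J(Y(t))}\,dt.$$
The limit is deterministic exactly in cases 1 and 3. In case 3, we also have $N_j(T)/(\epsilon T)\to1$ in probability for $j\notin S^*$, so Exp3 is stable.

*Proof:* The martingale $N_i(T)-\sum_{n<T}p_i(n)$ has variance at most $T$. By Lemma 2.1, it therefore suffices to study $T^{-1}\sum_{n<T}q(n)$. Case 1 follows from that lemma. Cases 2 and 5 follow from the process limits proved above, since $Y$ spends no time on ties.

In cases 3 and 4, divide time into blocks of length $\ell$. The block averages of $q$, minus their conditional means, are bounded martingale differences, and the number of blocks tends to infinity. By (11) and (13), the overall average is within $C/R+o(1)$ in mean of the average of $\bar\pi_{A_n}$ over the block starts. Use $\Pr(A_n=S^*)\to1$ in case 3 and (15) in case 4, and let $R\to\infty$.

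The limits in cases 2 and 5 are nondegenerate by the support theorem, applied in the interior of the simplex in case 2. In case 4, the $i$th coordinate of the limit has positive mean by Lemma 3.2. For any $y\in(0,\theta)$, the same lemma gives $\Pr(Z_i(y)>0)>0$. While positive, $Z_i$ is a Brownian motion plus a nonnegative drift, so it remains positive on $[y,\theta]$ with positive probability. On this event the $i$th coordinate is at most $y/\theta$. As $y$ is arbitrary, that coordinate is not constant.

Finally, for $j\notin S^*$ we have $\epsilon\le p_j\le\epsilon+\nu$ in the original run. By Lemma 2.1, $\sum_n\nu(n)=O_P(1/\eta)$. This is $o_P(\epsilon T)$ in case 3, because $\epsilon\eta T\ge\tau_T\to\infty$. The compensator of $N_j(T)$ is thus $\epsilon T(1+o_P(1))$. It also bounds the predictable variance of the martingale part, which is therefore $O_P(\sqrt{\epsilon T})$. ■

The last paragraph also gives stability when the optimal solution is unique. The expected cumulative regret of Exp3 is at most $(e-1)\gamma T+K\ln K/\gamma$ [1, Theorem 3.1]. Take $\gamma=a_T/\sqrt T$, where $a_T\to\infty$ arbitrarily slowly. Unmodified Exp3 is then stable on every fixed problem and has worst-case regret $O(a_T\sqrt T)$.

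No algorithm with regret $O(\sqrt T)$ is stable on all problems [5], [8], so the factor $a_T$ cannot be bounded. The regularized algorithm of [8] has a polylogarithmic factor in its regret bound. It also has finite-sample Berry–Esseen guarantees, which we do not provide.

### B. Annealing within a single run

The convergence assertion of [4] can be read in two ways. The first uses a separate run for each $T$. If $F$ does not depend on $\omega$ and the runs are independently randomized, any almost sure limit must be constant by the zero–one law. Theorem 3.1 excludes this in cases 2–5.

The second reading uses a single run with a decreasing parameter. The following result settles that case. Similar oscillation under ties has been observed for softmax policy gradient [15].

*Theorem 4.2:* Suppose that iteration $n$ of Figure 1 uses $\eta=\epsilon=\gamma_n/K$, where $\gamma_n\in(0,1)$, $\gamma_n\to0$, and $\sum_n\gamma_n=\infty$. Then $p_j(n)\to0$ w.p. 1 for all $j\notin S^*$. The sequence $\{P(n)\}$ converges w.p. 1 if $\sum_n\gamma_n^2<\infty$, and otherwise it converges with probability zero.

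*Proof:* In the supermartingale of Lemma 2.1, replace $\eta n$ by $\sum_{l<n}\gamma_l/K$. This gives $\nu(n)\to0$ w.p. 1, and hence $\kappa(n)\to1$ and $P(n)-q(n)\to0$.

Whenever $\kappa\ge1/2$, the expansion in the proof of Lemma 2.2 gives $|\Delta q|=O(\gamma_n)$ and $|E_n\Delta q|=O(\gamma_n^2)$. If $\sum_n\gamma_n^2<\infty$, then $\sum_n1\{\kappa(n)\ge1/2\}\Delta q$ is the sum of an $L^2$-bounded martingale and an absolutely convergent series. Hence $q(n)$ converges.

Suppose $\sum_n\gamma_n^2=\infty$. For distinct $i,j\in S^*$, the martingale $X_i-X_j$ has bounded increments, and by (2) its conditional variances have infinite sum. It is therefore unbounded above w.p. 1. If $q(n)$ converged, some coordinate $q_j(n)$ would have a positive limit. Then $X_i-X_j\le-\ln q_j$ would be bounded above, a contradiction. ■

In particular, under the schedule $\gamma_n=n^{-1/2}$ suggested in [4], the distribution fails to converge w.p. 1 on every problem with tied optimal solutions and $F^*>0$.

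## V. CONCLUDING REMARKS

The two transitions have different causes. The first occurs when the sampling noise in the scores, whose variance is of order $\eta^2T$, becomes large enough to move the weights. The second is due to forced exploration. The floor $\epsilon$ caps the importance weight of a trailing solution and so slows its return. Its absences occupy a positive fraction of the run once $\epsilon\eta^2T$ is of order one.

For $k\ge3$, the weights in cases 4 and 5 are determined by well-posed martingale problems, but we have no general closed form for them. It would be interesting to find one, to obtain rates of convergence, and to extend the analysis to the recursive algorithms of [4], where the second moments at each stage depend on the sampling at later stages.

## REFERENCES

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, pp. 48–77, 2002.

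[2] R. F. Bass, *Diffusions and Elliptic Operators*. Springer, 1998.

[3] R. F. Bass and E. Pardoux, "Uniqueness for diffusions with piecewise constant coefficients," *Probab. Theory Related Fields*, vol. 76, pp. 557–572, 1987.

[4] H. S. Chang, J. Hu, M. C. Fu, and S. I. Marcus, "Nonstochastic multi-armed bandit approach to stochastic discrete optimization," manuscript.

[5] Y. Chen and J. Lu, "Bandit allocational instability," arXiv:2602.07472, 2026.

[6] S. N. Ethier and R. C. Griffiths, "The transition function of a Fleming–Viot process," *Ann. Probab.*, vol. 21, pp. 1571–1590, 1993.

[7] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[8] B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, and K. Khamaru, "Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem," arXiv:2603.10184, 2026.

[9] Q. Han, "Thompson sampling: precise arm-pull dynamics and adaptive inference," arXiv:2601.21131, 2026.

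[10] A. Kalvit and A. Zeevi, "A closer look at the worst-case behavior of multi-armed bandit algorithms," in *Advances in Neural Information Processing Systems*, 2021.

[11] J. Keilson and J. A. Wellner, "Oscillating Brownian motion," *J. Appl. Probab.*, vol. 15, pp. 300–310, 1978.

[12] X. Kuang and S. Wager, "Weak signal asymptotics for sequentially randomized experiments," arXiv:2101.09855, 2021.

[13] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[14] M. Z. Rácz and M. Shkolnikov, "Multidimensional sticky Brownian motions as limits of exclusion processes," *Ann. Appl. Probab.*, vol. 25, pp. 1155–1188, 2015.

[15] S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, and J. Mei, "REINFORCE converges to optimal policies with any learning rate," in *Advances in Neural Information Processing Systems*, 2025.

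[16] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*. Springer, 1979.
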